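\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Limits of Iterated Model Adequacy Tests\\
in Robust Estimation from Poisson Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh and Basu obtained the generalized $S$-divergences (GSD) from a model adequacy test that pairs an
$S$-divergence with its adjoint. They asked how long this process, which seemed to improve the trade-off between
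efficiency and robustness at every step, can be continued. We determine what it gains when the trade-off is
measured by the maximal asymptotic mean squared error of the calibrated estimator in a balanced Poisson table
with many cells, expected cell count $\nu$ and a shrinking fraction of outlying cells.
Fix the tuning parameter $\alpha\in[0,1)$ and the contamination radius. As $k,\nu\to\infty$ at arbitrary rates,
the least risk available after $k$ tests exceeds Rieder's minimax value by
$(1+o(1))\{\kappa_1(9/16)^{k-1}+\kappa_2(1-\alpha)^2/\nu\}$, with explicit $\kappa_1,\kappa_2>0$.
So, for large $\nu$, iteration improves on the GSD but stops at a barrier that no number of tests can cross.
The total gain is asymptotically at most one sixteenth of the risk. If adjointness is dropped, two tests come
arbitrarily close to the minimax value for every $\nu$.
\end{abstract}

\section{Introduction and Preliminaries}\label{SEC:intro}

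A minimum divergence estimator selects the model density nearest to the data. The divergence decides how
efficient the estimator is and how strongly it reacts to outliers \citep{Lindsay1994}, and ever larger families
have been proposed in order to balance these two properties. Among them are the density power divergences (DPD)
of \cite{Basu1998}, the generalized Kullback-Leibler (GKL) divergences of \cite{Park2003} and the
$S$-divergences (SD) of \cite{Ghosh2017}.

Model adequacy tests (MATs) offer a systematic way to enlarge a family. Such a test uses a divergence $D$ to
examine whether the true density lies within a given tolerance of the model, the tolerance being measured by a
second divergence $D'$. Its Lagrangian form leads to the new divergence
\begin{equation}\label{EQ:MAT}
\frac{1}{\tau\bar\tau}\min_p\left[\tau D(g,p)+\bar\tau D'(p,f)\right],\qquad \tau\in(0,1),\quad\bar\tau=1-\tau .
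\end{equation}
We call the test \emph{adjoint} if $D'(p,f)=D(f,p)$. The adjoint test of \cite{Liu2009} gives the GKL family.
\cite{GB2018} showed that an adjoint test based on the SD gives a three parameter family, the generalized
$S$-divergences (GSD). The best estimators in their simulations were new members of this family. Having seen an
apparent gain at each stage, they ended by asking how long the process can be continued.

The usual first order theory cannot measure such gains, because all GSD estimators with the same parameter
$\alpha$ have the same influence function and asymptotic variance at the model. The closest work on iteration
known to us is that of \cite{DePonti2020}. He iterates the equal weight operation on a fixed $f$-divergence and
studies convergence to its fixed points, which include the Hellinger distance. On the statistical side,
\cite{Roy2026} optimize the variance under a breakdown constraint in a different extension of the SD family.
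Neither work gives risk bounds for the families generated by (\ref{EQ:MAT}).

We use a criterion that does separate these estimators. We consider a balanced table of Poisson counts in which
the number of cells grows while the expected count $\nu$ per cell stays fixed, and we allow a shrinking fraction
of the cells to be outlying. The risk is the maximal asymptotic mean squared error of \cite{Rieder1994}, taken
after the estimator has been calibrated by a constant factor. Its minimum $R^*_\nu$ over all score functions is
known, and is attained by a clipped score of the type introduced by \cite{Huber1964}. The question is how close
to $R_\nu^*$ one can come with $k$ tests, when the initial SD and all $k$ weights may be chosen freely.

Section \ref{SEC:families} describes the iterated families. Section \ref{SEC:risk} defines the risk and states the
main theorems. The lower bound is proved in Section \ref{SEC:lower}, the matching constructions are given in
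Section \ref{SEC:upper}, and Section \ref{SEC:conclusion} concludes. For this risk, with $\alpha\in[0,1)$ and the
contamination radius fixed, our contributions are the following.
\begin{itemize}
\item As $k,\nu\to\infty$, the least excess risk after $k$ adjoint tests is asymptotic to
$\kappa_1(9/16)^{k-1}+\kappa_2(1-\alpha)^2/\nu$. It is asymptotically attained by $k-1$ tests of weight $1/3$
followed by one of weight close to $1/2$.
\item For large $\nu$, the second term is a barrier for any number of adjoint tests. It is reached after about
$\log\nu/\log(16/9)$ tests.
\item As $\nu\to\infty$, the best GSD stays strictly above the minimax risk and is beaten by further tests.
However, no score function can reduce its risk by more than a fraction $1/16+o(1)$.
\item The barrier is caused by adjointness. For every $\nu>0$, two tests that pair non-adjoint divergences,
starting from members of the SD family, come arbitrarily close to $R_\nu^*$.
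\end{itemize}

\section{Divergence Families from Iterated Model Adequacy Tests}\label{SEC:families}

Fix $\alpha\in[0,1)$. All our divergences have the form
\[
D(g,f)=\frac1{1+\alpha}\int d(g^{1+\alpha},f^{1+\alpha})\,d\mu ,
\]
where the \emph{kernel} $d$ is homogeneous of degree one. For $\beta\in\mathbb R$ let
$d_\beta(a,b)=b\,\phi_\beta(a/b)$, where $\phi_\beta''(x)=x^{\beta-3/2}$ and $\phi_\beta(1)=\phi_\beta'(1)=0$.
This is the kernel of the $S$-divergence $S_{(\alpha,\lambda)}$ with
$\beta+\frac12=\{1+\lambda(1-\alpha)\}/(1+\alpha)$. Its adjoint is $d_{-\beta}$. The DPD corresponds to
$\beta_0=\frac1{1+\alpha}-\frac12$.

In terms of kernels, the operation (\ref{EQ:MAT}) is
\begin{equation}\label{EQ:op}
(d\,\square_\tau\, d')(a,b)=\min_{p>0}\left[\frac{d(a,p)}{\bar\tau}+\frac{d'(p,b)}{\tau}\right].
\end{equation}
The minimization is pointwise, so the intermediate function need not integrate to one. This is the version that
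yields the GSD formula of \cite{GB2018}. Let $\cH_k$ be the set of kernels obtained from some $d_\beta$ by at most
$k$ successive adjoint tests, and let $\cH_\infty=\bigcup_k\cH_k$. Then $\cH_0$ is the SD family and $\cH_1$ is
the GSD family, at the given $\alpha$. Every adjoint test fixes $d_0(a,b)=2(\sqrt a-\sqrt b)^2$. We call a kernel
\emph{proper} if it comes from some $\beta\ne0$ by at least one adjoint test. All other members of $\cH_\infty$
lie in $\cH_0$.

An estimator depends on its kernel through the residual adjustment function
\[
K(t)=-\frac{\partial d}{\partial b}(a,b),\qquad t=\log(a/b).
\]
Write $e_s(t)=\int_0^te^{sy}dy$. For $d_\beta$ we have $K=e_{\beta+1/2}$ and
$\partial d_\beta/\partial a=e_{\beta-1/2}(t)$. To study $K$ after several tests, we write the kernel as a
\emph{chain}
\begin{equation}\label{EQ:chain}
d(a,b)=\min\Big\{\sum_{i=1}^{\ell}w_i^{-1}d_{\beta_i}(p_{i-1},p_i):\ p_0=a,\ p_\ell=b,\ p_i>0\Big\},
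\end{equation}
with \emph{links} $(w_i,\beta_i)$, where $w_i>0$ and $\sum_iw_i=1$. By (\ref{EQ:op}), an adjoint test of weight
$\tau$ turns this chain into the chain with links
\begin{equation}\label{EQ:fold}
(\bar\tau w_1,\beta_1),\ldots,(\bar\tau w_\ell,\beta_\ell),\ (\tau w_\ell,-\beta_\ell),\ldots,(\tau w_1,-\beta_1).
\end{equation}
Put $x_i=w_i\beta_i$ and $\Lambda(x,v)=x^{-1}\log(1+xv)$, with $\Lambda(0,v)=v$.

\begin{lemma}\label{LEM:chain}
For any chain and $t\in\mathbb R$, there are unique $t_1,\ldots,t_\ell$ with sum $t$, and $u_0,\ldots,u_\ell$, such
that
\begin{equation}\label{EQ:link}
w_iu_{i-1}=e_{\beta_i-1/2}(t_i),\qquad w_iu_i=e_{\beta_i+1/2}(t_i).
\end{equation}
These numbers have the sign of $t$, they are smooth increasing functions of $t$, and $K(t)=u_\ell$. Further,
\begin{equation}\label{EQ:deriv}
\frac{du_i}{du_{i-1}}=e^{t_i},\qquad
\frac1{K'(t)}=\sum_iw_i\exp\Big\{-(\beta_i+\tfrac12)t_i-\sum_{j>i}t_j\Big\},
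\end{equation}
and the numbers $v_i=e_{\beta_i}(t_i)/w_i$ satisfy
\begin{equation}\label{EQ:v}
u_{i-1}\le v_i\le u_i\le e^{t_i}u_{i-1},\qquad 1+x_iv_i=e^{\beta_it_i},\qquad t_i=w_i\Lambda(x_i,v_i).
\end{equation}
\end{lemma}

\begin{proof}
Projecting all the $p_i$ onto the interval between $a$ and $b$ increases no term of (\ref{EQ:chain}), so the
minimum is attained. With $t_i=\log(p_{i-1}/p_i)$, its stationarity equations are (\ref{EQ:link}). They make
$t_{i+1}$ a function of $t_i$ with the same sign and with positive derivative. This gives uniqueness and, by the
inverse function theorem, smoothness. The envelope theorem gives $K=u_\ell$. Differentiating (\ref{EQ:link}) gives
(\ref{EQ:deriv}). Finally, for either sign of $t$, $e_s(t)$ increases with $s$ and $e_{s+1}(t)\le e^te_s(t)$.
This gives the inequalities in (\ref{EQ:v}); the identities follow from the definition of $v_i$.
\end{proof}

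For a proper kernel the $x_i$ take both signs. Define
\[
P=\max_i(-x_i),\qquad Q=\max_ix_i,\qquad M=\max(P,Q),\qquad m_j=\sum_iw_i(x_i/M)^j .
\]
Clearly $|m_j|\le m_2$ for $j\geq2$. The function
\[
G(u)=\sum_iw_i\Lambda(x_i,u)
\]
is an increasing bijection from $(-1/Q,1/P)$ onto $\mathbb R$. For $M|u|<1$ it has the expansion
\begin{equation}\label{EQ:series}
G(u)=u+\sum_{j\ge1}\frac{(-M)^jm_j}{j+1}\,u^{j+1}.
\end{equation}
The next lemma compares $K$ with $G^{-1}$, with an error that does not depend on the number of tests. It also
contains the inequality behind the rate $9/16$.

\begin{lemma}\label{LEM:moments}
Let a proper kernel arise from $k$ tests with weights $\tau_1,\ldots,\tau_k$. Put
$q_l=\min(\tau_l,\bar\tau_l)/\max(\tau_l,\bar\tau_l)$ and $q=\max_lq_l$. Then $q=\min(P,Q)/M$, and
\begin{gather}
v_1,\ldots,v_\ell,\ G^{-1}(t)\ \in\ [e^{-t}K(t),\,K(t)],\label{EQ:sandwich}\\
|m_j|=\prod_{l=1}^k\frac{1+(-1)^jq_l^{j+1}}{1+q_l},\label{EQ:product}\\
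m_2\ge(1-q+q^2)(3/4)^{k-1},\qquad |m_j|\le(j+1)(1-q)\,m_2\quad\text{for odd }j.\label{EQ:mbounds}
\end{gather}
\end{lemma}

\begin{proof}
By (\ref{EQ:v}), $e^{-t}K\le u_0\le v_i\le K$. Since $t=\sum_iw_i\Lambda(x_i,v_i)$ and $\Lambda$ increases in its
second argument, $G^{-1}(t)$ lies between the smallest and largest $v_i$. This proves (\ref{EQ:sandwich}).

The first test gives $\min(P,Q)/M=q_1$. By (\ref{EQ:fold}), each later test replaces $(P,Q)$ by
$(\max(\bar\tau P,\tau Q),\max(\bar\tau Q,\tau P))$, so the formula for $q$ follows by induction. The $l$-th test
multiplies $M$ by $\max(\tau_l,\bar\tau_l)=1/(1+q_l)$, and it multiplies $\sum_iw_ix_i^j$ by
$\bar\tau_l^{j+1}+(-1)^j\tau_l^{j+1}$. This proves (\ref{EQ:product}). For $j=2$ the factors are
$1-q_l+q_l^2\ge3/4$. For odd $j$ we have $|m_j|/m_2=\prod_l(1-q_l^{j+1})/(1+q_l^3)\le1-q^{j+1}$.
\end{proof}

\section{The Iterated Families in Robust Parametric Estimation}\label{SEC:risk}

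\subsection{The Set-up and the Risk}

Fix a radius $r>0$. Let $N$ be Poisson with mean $\nu$, and put
\[
Z=\frac{N-\nu}{\sqrt\nu},\qquad \sigma=\frac{1+\alpha}{\sqrt\nu},\qquad
t(z)=(1+\alpha)\log\Big(1+\frac z{\sqrt\nu}\Big).
\]
The \emph{score} of a kernel is the increasing function $\psi(z)=K(t(z))/\sigma$. At an empty cell it takes the value
$K(-\infty)/\sigma$. For any function $\psi$ on the range of $Z$, write $\osc\psi=\sup\psi-\inf\psi$ and define
\begin{equation}\label{EQ:risk}
R_\nu(\psi)=\frac{\Var\psi(Z)+r^2(\osc\psi)^2}{\Cov(\psi(Z),Z)^2},
\end{equation}
with $R_\nu(\psi)=\infty$ if $\psi$ is not bounded. This is Rieder's maximal mean squared error over shrinking total
variation neighbourhoods; see \citet[Appendix A]{Kohl2010}. We write $R_\nu(d)$ for the risk of the score of $d$,
and we study
\[
R_{k,\nu}=\inf_{d\in\cH_k}R_\nu(d),\qquad 0\le k\le\infty .
\]

Let us verify that (\ref{EQ:risk}) is the risk of the minimum divergence estimator. Take a table of $L$ cells, half
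with sign $s_j=1$ and half with $s_j=-1$, and the model $f_\theta(j)=(1+\theta s_j)/L$. Let $n=L\nu$, and let the true
parameter be $\theta_L=\vartheta/\sqrt n$. The counts $N_j$ are independent. The law of $N_j$ may be any law on the
non-negative integers within total variation distance $r/\sqrt L$ of the Poisson law with mean $nf_{\theta_L}(j)$.
Put $\hat g(j)=N_j/n$ and $Z_j=(N_j-\nu)/\sqrt\nu$. Differentiating $D(\hat g,f_\theta)$ gives the estimating equation
\[
\Psi(\theta)=\frac1L\sum_js_j(1+\theta s_j)^\alpha\,K\big(t(Z_j)-(1+\alpha)\log(1+\theta s_j)\big)=0 .
\]
Set $C_K=\Cov(K(t(Z)),Z)>0$ and $B_K=E[(1+\alpha)K'(t(Z))-\alpha K(t(Z))]$, with the convention $K'(-\infty)=0$.

\begin{proposition}\label{PROP:meaning}
Let $d$ be a chain with $K$ bounded and $B_K\neq0$, and let $L\to\infty$ with $\nu$ fixed. With probability tending
to one, $\Psi$ has a unique root $\hat\theta$ in a small fixed neighbourhood of $0$. For every $\vartheta$, the
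calibrated estimator $\tilde\theta=B_K\hat\theta/(\sqrt\nu\,C_K)$ satisfies
\[
\lim_{T\to\infty}\lim_{L\to\infty}\sup E\min\{T,\,n(\tilde\theta-\theta_L)^2\}=R_\nu(d),
\]
where the supremum is over the permitted laws. For any other constant multiple of $\hat\theta$, this limit is
unbounded in $\vartheta$.
\end{proposition}

\begin{proof}
The last term of the sum in (\ref{EQ:deriv}) gives $K'\le w_\ell^{-1}+(\beta_\ell+\frac12)K$, so $K'$ is bounded.
Take any sequence of permitted laws. In each half of the table, the empirical law of the counts converges in
probability to the law of $N$, in total variation. Hence $\Psi$ and $\Psi'$ converge uniformly on $[-\frac12,\frac12]$.
The limit of $\Psi$ is continuously differentiable, vanishes at $0$ and has slope $-B_K$ there. So the root exists,
it is locally unique, and $\hat\theta=\Psi(0)/(B_K+o_p(1))$.

By the central limit theorem for bounded summands, $\sqrt L\,\Psi(0)$ is asymptotically normal with variance
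$\Var K(t(Z))$ and mean $\vartheta C_K+b_L$, where $|b_L|\le r\osc K$ is the bias due to contamination. Both extremes
of $b_L$ are approached by moving mass $r/\sqrt L$ between the count $0$ and a large count, in opposite directions in
the two halves. Since $\sqrt n\,\tilde\theta=\sqrt L\,\Psi(0)/C_K+o_p(1)$, the displayed limit follows. Any other
multiple of $\hat\theta$ has an additional bias that is a non-zero multiple of $\vartheta$.
\end{proof}

Thus omitting the calibration cannot lower the maximal risk.

\begin{remark}
If $\alpha=0$, then $B_K>0$ always. For $\alpha>0$, $B_K$ is positive for the kernels of Section \ref{SEC:upper}
once $\nu$ is large. Indeed they have $K=O(\sigma)$, while (\ref{EQ:deriv}) and (\ref{EQ:v}) keep $K'(t(z))$ bounded
away from zero for $|z|\le c/2$, with $c$ as defined below.
\end{remark}

\subsection{The Minimax Benchmark}

By \citet[Theorem 5.5.7]{Rieder1994}, as stated in \citet[equations (37)--(39)]{Kohl2010}, there are unique numbers
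$c_-<c_+$ with
\begin{equation}\label{EQ:clip}
E(Z-c_+)_+=E(c_--Z)_+=r^2(c_+-c_-),
\end{equation}
and $R_\nu$ is minimized by the clipped score $h(z)=\max\{c_-,\min(z,c_+)\}$. From (\ref{EQ:clip}) we get $Eh(Z)=0$,
then $-\sqrt\nu<c_-<0<c_+$, and $\Var h+r^2(\osc h)^2=E[Zh(Z)]$. So the minimax risk is
\[
R_\nu^*=1/E[Zh(Z)].
\]
Let $\varphi$ be the standard normal density. Define $c>0$ by $\int_c^\infty(z-c)\varphi(z)dz=2r^2c$, and put
\[
J_j=\int_{-c}^cz^j\varphi(z)\,dz,\qquad h_c(z)=\max\{-c,\min(z,c)\}.
\]
As $\nu\to\infty$, the numbers $c_\pm$ stay bounded by (\ref{EQ:clip}), and any limit point solves the normal version
of (\ref{EQ:clip}). Hence $c_\pm\to\pm c$ and $R_\nu^*\to1/J_0$.

We need the usual optimality proof for $h$ with its remainder retained. For bounded $\psi$, put
\begin{align*}
T(\psi)&=E\big[(Z-c_+)_+(\sup\psi-\psi(Z))+(c_--Z)_+(\psi(Z)-\inf\psi)\big],\\
\cE(\psi)&=\Var(\psi-h)+r^2(\osc\psi-\osc h)^2+2T(\psi).
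\end{align*}
All three terms are non-negative, and none changes when a constant is added to $\psi$.

\begin{lemma}\label{LEM:excess}
If $\psi$ is bounded and $\Cov(\psi,Z)>0$, then
$1/R_\nu^*-1/R_\nu(\psi)=\min_{A>0}\cE(A\psi)$.
\end{lemma}

\begin{proof}
Since $h(Z)=Z-(Z-c_+)_++(c_--Z)_+$, equation (\ref{EQ:clip}) gives
$\Cov(\psi,h)=\Cov(\psi,Z)-r^2\osc h\,\osc\psi+T(\psi)$. Expanding the squares, we get
\[
\cE(A\psi)=A^2\{\Var\psi+r^2(\osc\psi)^2\}-2A\Cov(\psi,Z)+1/R_\nu^* .
\]
It remains to minimize over $A$.
\end{proof}

\subsection{The Least Risk within Each Family}

Every $e_s$ is unbounded on $\mathbb R$, so $R_{0,\nu}=\infty$. The first adjoint test already removes most of the
excess risk.

\begin{theorem}\label{THM:GSD}
For every $\alpha\in[0,1)$ and $r>0$,
\[
1<\liminf_{\nu\to\infty}\frac{R_{1,\nu}}{R_\nu^*}\le\limsup_{\nu\to\infty}\frac{R_{1,\nu}}{R_\nu^*}\le\frac{16}{15}.
\]
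\end{theorem}

Our main result describes the effect of further tests. Define
\[
\kappa_1=\frac{J_6-J_4^2/J_2}{9c^4J_0^2},\qquad \kappa_2=\frac{J_4-J_2^2/J_0}{16J_0^2}.
\]
These constants depend only on $r$, and they are positive by the Cauchy-Schwarz inequality.

\begin{theorem}\label{THM:main}
Fix $\alpha\in[0,1)$ and $r>0$. As $\min(k,\nu)\to\infty$, with $k=\infty$ allowed,
\[
R_{k,\nu}-R_\nu^*=(1+o(1))\left\{\kappa_1\Big(\frac9{16}\Big)^{k-1}+\kappa_2\,\frac{(1-\alpha)^2}{\nu}\right\}.
\]
Moreover, there are $C$ and $\nu_0$, depending only on $\alpha$ and $r$, such that for all $1\le k\le\infty$ and
$\nu\ge\nu_0$,
\begin{equation}\label{EQ:uniform}
C^{-1}\{(9/16)^k+1/\nu\}\le R_{k,\nu}-R_\nu^*\le C\{(9/16)^k+1/\nu\}.
\end{equation}
\end{theorem}

The following consequences are immediate.

\begin{corollary}
Fix $\alpha\in[0,1)$ and $r>0$, and let $\nu\to\infty$.
\begin{enumerate}
\item For every sufficiently large fixed $k$, $\liminf(R_{1,\nu}-R_{k,\nu})>0$.
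\item $\nu(R_{\infty,\nu}-R_\nu^*)\to\kappa_2(1-\alpha)^2>0$.
\item For $k=k(\nu)$, the ratio $(R_{k,\nu}-R_\nu^*)/(R_{\infty,\nu}-R_\nu^*)$ tends to one if and only if
$k-\log\nu/\log(16/9)\to\infty$.
\end{enumerate}
\end{corollary}

The barrier in the second statement disappears if the two divergences in a test need not be adjoint.

\begin{theorem}\label{THM:nonadjoint}
For every $\alpha\in[0,1)$, $r>0$ and $\nu>0$, the infimum of $R_\nu(d)$ over the kernels
$d=d_{\beta}\,\square_\tau\,(d_{\beta_0}\,\square_{\tau'}\,d_{\beta'})$, with $\beta,\beta'\in\mathbb R$ and
$\tau,\tau'\in(0,1)$, equals $R_\nu^*$.
\end{theorem}

\section{A Lower Bound for All Iterated Adjoint Tests}\label{SEC:lower}

The optimal score is linear between its clipping points. We show that a nearly optimal member of $\cH_\infty$ must
depart from linearity there in two ways. It has an odd distortion of size $m_2$, and it has the quadratic term of the
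$S$-Hellinger kernel $d_0$. Because these have opposite parity, they cannot cancel.

Throughout this section we consider sequences of kernels along which $\nu\to\infty$, and we suppress the index. The
number of tests may vary arbitrarily along the sequence. For a proper kernel put $\xi_i=|x_i|/M$, so that
$\sum_iw_i\xi_i\le\sqrt{m_2}$.

\begin{lemma}\label{LEM:rigid}
If $d\in\cH_\infty$ and $R_\nu(d)-R_\nu^*\to0$, then $d$ is eventually proper and
\begin{equation}\label{EQ:regime}
\sigma M\to1/c,\qquad q\to1,\qquad m_2\to0 .
\end{equation}
Also, the minimizing factor $A$ in Lemma \ref{LEM:excess} tends to one.
\end{lemma}

\begin{proof}
A member of $\cH_\infty$ with finite risk is proper. By Lemma \ref{LEM:excess}, $E(A\psi+A'-h)^2\to0$ for suitable
constants $A'$. Now $\psi$ is increasing, $h\to h_c$ uniformly, and every interval has positive limiting probability.
Therefore $A\psi+A'\to h_c$ pointwise on $\mathbb R$. Taking $z=0$ shows that $A'\to0$.

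Put $\rho=\sigma/A$. By (\ref{EQ:sandwich}), $G^{-1}(t(z))/\rho\to h_c(z)$ for every $z$. Since $t(z)/\sigma\to z$ and
$G$ is increasing, we obtain two facts.
\begin{itemize}
\item[(a)] If $|y|<c$, then $G(\rho y)$ is eventually defined and $G(\rho y)/\sigma\to y$.
\item[(b)] If $|y|>c$, then $|G(\rho y)|/\sigma\to\infty$ along any subsequence on which it is defined.
\end{itemize}
By (a), $\limsup\rho M\le1/c$. Suppose that $\rho P\le1/(c+2\eta)$ along a subsequence, for some $\eta>0$. Then
$G'(u)=\sum_iw_i/(1+x_iu)$ lies between two positive constants on $[0,(c+\eta)\rho]$. So
$G((c+\eta)\rho)=O(G(c\rho/2))=O(\sigma)$, contrary to (b). Thus $\rho P\to1/c$. In the same way $\rho Q\to1/c$, and so
$q\to1$.

For $0<y<c$, (\ref{EQ:series}) gives
\[
F(y):=\frac{G(\rho y)-G(-\rho y)}{2\rho y}=1+\sum_{j\ge1}\frac{m_{2j}(\rho My)^{2j}}{2j+1}.
\]
For each such $y$ this is bounded, and $(\rho/\sigma)F(y)\to1$ by (a). Hence $F(c/2)-F(c/4)\to0$. All the coefficients
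are non-negative, so $m_2\to0$. It follows that $F(y)\to1$, and therefore $\rho/\sigma\to1$.
\end{proof}

The comparison (\ref{EQ:sandwich}) has a relative error of order $\sigma$. We must now identify this error, and we do so
one link at a time.

\begin{lemma}\label{LEM:link}
For a sequence of proper kernels, suppose that $\sigma M=O(1)$, $0\ne t=O(\sigma)$ and $u=K(t)=O(\sigma)$. Uniformly over
the links for which $1+x_iv_i$ exceeds a fixed positive constant, both $\log(u_i/v_i)$ and $\log(v_i/u_{i-1})$ equal
\[
\tfrac14w_iu+O\big(\sigma w_i(\xi_i+\sigma)\big).
\]
\end{lemma}

\begin{proof}
By (\ref{EQ:sandwich}), $v_i=u(1+O(\sigma))$, so $x_iv_i=O(\xi_i)$. Then (\ref{EQ:v}) gives $\beta_it_i=O(\xi_i)$ and
$t_i=w_iu\{1+O(\xi_i+\sigma)\}$. Also,
\[
\frac{\partial}{\partial s}\log|e_s(t_i)|
=t_i\,\frac{\int_0^1ye^{st_iy}dy}{\int_0^1e^{st_iy}dy}=t_i\{\tfrac12+O(|st_i|)\}.
\]
Integrate this over $[\beta_i,\beta_i+\frac12]$ and over $[\beta_i-\frac12,\beta_i]$.
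\end{proof}

\begin{lemma}\label{LEM:expand}
Under (\ref{EQ:regime}), uniformly on compact subsets of $(-c,c)$,
\[
\psi(z)=z-\Gamma(z)-\frac{1-\alpha}{4\sqrt\nu}\,z^2+o(m_2+\sigma),\qquad
\Gamma(z)=\sum_{j\ge1}\frac{m_{2j}\,z^{2j+1}}{(2j+1)c^{2j}} .
\]
\end{lemma}

\begin{proof}
By (\ref{EQ:series}), (\ref{EQ:mbounds}) and $m_{2j}\le m_2$, we have, uniformly on compact subsets of $(-c,c)$,
\begin{equation}\label{EQ:G}
G(\sigma y)/\sigma=y+\Gamma(y)+o(m_2).
\end{equation}
On these sets $\Gamma$ and $\Gamma'$ are $O(m_2)$. Hence $G^{-1}(t(z))/\sigma\to z$, and then $\psi(z)\to z$ by
(\ref{EQ:sandwich}), both uniformly.

Let $z\ne0$, $t=t(z)$ and $u=K(t)=\sigma\psi(z)$. The numbers $M|u|$ and $M|v_i|$ stay below a constant smaller than
one, so Lemma \ref{LEM:link} applies to every link. We sum its estimates and use $\sum_iw_i\xi_i\to0$. Uniformly in $i$,
\[
\log\frac{u}{v_i}=\frac u2W_i+o(\sigma),\qquad\text{where } W_i=\frac{w_i}2+\sum_{j>i}w_j .
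\]
Thus $v_i-u=-u^2W_i/2+o(\sigma^2)$. Between $v_i$ and $u$ we have $\partial\Lambda(x_i,v)/\partial v=1+O(\xi_i)$. Also
$\sum_iw_iW_i=\frac12(\sum_iw_i)^2=\frac12$. Therefore
\[
t=\sum_iw_i\Lambda(x_i,v_i)=G(u)-u^2/4+o(\sigma^2).
\]
Divide by $\sigma$ and use (\ref{EQ:G}). Since $t(z)/\sigma=z-z^2/(2\sqrt\nu)+O(\sigma^2)$ and $\psi(z)\to z$, we get
\[
z-\frac{z^2}{2\sqrt\nu}=\psi(z)+\Gamma(z)-\frac{(1+\alpha)z^2}{4\sqrt\nu}+o(m_2+\sigma).\qedhere
\]
\end{proof}

\begin{proposition}\label{PROP:lower}
Suppose that $\nu\to\infty$, $d\in\cH_k$ with $1\le k\le\infty$, and $R_\nu(d)-R_\nu^*\to0$. Then
\[
R_\nu(d)-R_\nu^*\ge(1-o(1))\{\kappa_1(9/16)^{k-1}+\kappa_2(1-\alpha)^2/\nu\}.
\]
\end{proposition}

\begin{proof}
Lemmas \ref{LEM:rigid} and \ref{LEM:expand} apply. Put $\epsilon=m_2+\sigma$ and
$\chi(z)=\Gamma(z)+(1-\alpha)z^2/(4\sqrt\nu)$. Fix $0<c'<c$. Eventually $h(z)=z$ on $[-c',c']$, so
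\begin{align*}
\cE(A\psi)\ge\Var(A\psi-h)&\ge A^2\min_{a_0,a_1}E\big[(\psi(Z)-a_0-a_1Z)^2;\,|Z|\le c'\big]\\
&=\min_{a_0,a_1}\int_{-c'}^{c'}(\chi(z)-a_0-a_1z)^2\varphi(z)\,dz+o(\epsilon^2).
\end{align*}
The last step uses $A\to1$ and the central limit theorem. The latter applies uniformly, because the functions
$\chi/\epsilon$ are uniformly bounded and uniformly Lipschitz on $[-c',c']$.

The odd and even parts of this least squares problem separate. Write $J_j'=\int_{-c'}^{c'}z^j\varphi$. The even part
contributes $(1-\alpha)^2(J_4'-J_2'^2/J_0')/(16\nu)$. The odd part contributes $J_2'$ times the variance of
$\Gamma(z)/z$ under the density $z^2\varphi(z)/J_2'$ on $[-c',c']$. Now $\Gamma(z)/z$ is the sum of $m_2z^2/(3c^2)$ and
an increasing function of $z^2$. These two summands have non-negative covariance. So the odd part contributes at least
$m_2^2(J_6'-J_4'^2/J_2')/(9c^4)$.

Since $\alpha<1$, the sum of these two expressions has exact order $\epsilon^2$. Letting $c'\uparrow c$ gives
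\[
\cE(A\psi)\ge(1-o(1))J_0^2\{\kappa_1m_2^2+\kappa_2(1-\alpha)^2/\nu\}.
\]
By Lemma \ref{LEM:excess}, $R_\nu(d)-R_\nu^*=R_\nu(d)R_\nu^*\,\cE(A\psi)$, and $R_\nu(d)R_\nu^*\to J_0^{-2}$. Finally,
(\ref{EQ:mbounds}) and $q\to1$ give $m_2\ge(1-o(1))(3/4)^{k-1}$.
\end{proof}

\section{Divergences Attaining the Bounds}\label{SEC:upper}

\subsection{One Adjoint Test}

\begin{proof}[Proof of Theorem \ref{THM:GSD}]
If $R_{1,\nu}-R_\nu^*\to0$ along a subsequence, Proposition \ref{PROP:lower} with $k=1$ gives a contradiction. This
proves the strict inequality.

For the upper bound take $\tau=1/2$ and $\beta=5/(2c\sigma)$. Then $P=Q=\beta/2$ and $G^{-1}(t)=\tanh(Pt)/P$. By
(\ref{EQ:sandwich}), $\frac54\psi(z)\to c\tanh\{5z/(4c)\}$. By (\ref{EQ:link}) and (\ref{EQ:v}),
$-1/P\le K\le1/(P-\frac14)$. So the extreme values of $\frac54\psi$ tend to $\pm c$, and the convergence is uniform.
Hence $\cE(\frac54\psi)\to c^2\int H(|z|/c)\varphi(z)dz$, where, with $\zeta=1-\tanh(5x/4)$,
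\[
H(x)=\{\tanh(5x/4)-x\}^2\quad(x\le1),\qquad H(x)=\zeta^2+2(x-1)\zeta\quad(x>1).
\]
For $0<x\le1$, concavity gives $\frac34<\tanh\frac54\le\tanh(5x/4)/x\le\frac54$, so $H(x)\le x^2/16$. For $x=1+y>1$ we
have $\zeta\le2e^{-5x/2}\le\frac16e^{-5y/2}$, so
\[
H(x)\le\tfrac16e^{-5y/2}(\tfrac16+2y)\le\tfrac2{15}e^{-19/24}<\tfrac1{16}.
\]
In both cases $c^2H(|z|/c)\le zh_c(z)/16$. Since $\int zh_c\varphi=J_0$, Lemma \ref{LEM:excess} gives
$\liminf1/R_{1,\nu}\ge15J_0/16$.
\end{proof}

\subsection{Many Adjoint Tests}

The factor $1-q_l+q_l^2$ in $m_2$ is least at $q_l=1/2$. This suggests the weight $1/3$ for all tests but one. The
remaining weight and the initial divergence will set the two clipping levels.

\begin{proposition}\label{PROP:upper}
If $k$ is finite and $\min(k,\nu)\to\infty$, there are kernels $d\in\cH_k$ with
\[
R_\nu(d)-R_\nu^*\le(1+o(1))\{\kappa_1(9/16)^{k-1}+\kappa_2(1-\alpha)^2/\nu\}.
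\]
\end{proposition}

\begin{proof}
\emph{Step 1: the construction.} Put $\delta=(3/4)^{k-1}$, $\omega=(2/3)^{k-1}$ and $\epsilon=\delta+\sigma$. Note that
$\omega\le\epsilon^{4/3}$. Let
\[
\chi(z)=\frac{\delta z^3}{3c^2}+\frac{(1-\alpha)z^2}{4\sqrt\nu},
\]
and let $a_0+a_1z$ be its least squares approximation on $(-c,c)$ with weight $\varphi$. Then $a_0,a_1=O(\epsilon)$ and
\begin{equation}\label{EQ:LS}
\int_{-c}^c(\chi(z)-a_0-a_1z)^2\varphi(z)\,dz=J_0^2\{\kappa_1\delta^2+\kappa_2(1-\alpha)^2/\nu\}.
\end{equation}
Set
\[
y_\pm=\frac{c_\pm-a_0}{1+a_1},\qquad P=\frac1{\sigma y_+},\qquad Q=-\frac1{\sigma y_-}-\frac12 .
\]
Start from $\beta=(P+Q)/\omega$, and take $\tau_1=\cdots=\tau_{k-1}=1/3$ and $\tau_k=P/(P+Q)$.

By (\ref{EQ:fold}), the two end links have $w_1+w_\ell=\omega$, $x_1=Q$ and $x_\ell=-P$. Every inner link has
$|x_i|\le\frac12\max(P,Q)$. Since $P/Q\to1$, these $P$ and $Q$ eventually agree with those of Section
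\ref{SEC:families}. By (\ref{EQ:product}),
\[
|m_1|\le2^{1-k},\qquad m_2=(1+o(1))\delta,\qquad m_{2j}\le m_4\le(11/16)^{k-1}=o(\delta)\quad(j\ge2).
\]
So (\ref{EQ:regime}) holds, and Lemma \ref{LEM:expand} gives
\begin{equation}\label{EQ:inside}
\psi(z)=z-\chi(z)+o(\epsilon)\quad\text{uniformly on compact subsets of }(-c,c).
\end{equation}

\emph{Step 2: the score is either nearly linear or nearly saturated.} Let $0<|z|\le2c$, $t=t(z)$ and $u=K(t)$. By
(\ref{EQ:sandwich}), $|u|\le(c+o(1))\sigma$ and $v_i=u(1+O(\sigma))$. On inner links, therefore, $|x_iu|$ and $|x_iv_i|$
are at most $2/3$, and
\[
t_i=w_i\{u-x_iu^2/2+O(\sigma\xi_i^2+\sigma^2)\}.
\]
Their sum over the inner links is $u+O(\sigma(\omega+|m_1|+m_2+\sigma))$. Hence
\begin{equation}\label{EQ:ends}
\psi(z)=z-(t_1+t_\ell)/\sigma+O(\epsilon).
\end{equation}
Call the last link active if $z>0$, and the first link active if $z<0$. Write $t_*$ for the $t_i$ of the active link. The
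other end link has $x_iv_i>0$, so for that link $|t_i|\le w_i|v_i|=O(\sigma\omega)$.

From (\ref{EQ:link}),
\begin{equation}\label{EQ:sat}
K(t)=\frac{1-e^{-(\beta-1/2)t_\ell}}{P-w_\ell/2},\qquad u_1=-\frac{1-e^{(\beta+1/2)t_1}}{Q+w_1/2}.
\end{equation}
For $z>0$, the first formula gives $\sup\psi-\psi(z)=O(e^{-\beta|t_*|/2})$. For all negative $t$, (\ref{EQ:deriv}) gives
$dK/du_1=e^{t-t_1}\le1$. So for $z<0$ the second formula gives $\psi(z)-\inf\psi=O(e^{-\beta|t_*|/2})$. Now
$\beta\sigma\epsilon$ has the order of $\epsilon/\omega\ge\epsilon^{-1/3}$. Thus, uniformly in $z$, one of the following
holds.
\begin{itemize}
\item[(i)] $|t_*|\le\sigma\epsilon$, and $\psi(z)=z+O(\epsilon)$.
\item[(ii)] $|t_*|>\sigma\epsilon$, $e^{-\beta|t_*|/2}=O(\epsilon^3)$, and $\psi(z)$ is within $O(\epsilon^3)$ of
$\sup\psi$ (if $z>0$) or of $\inf\psi$ (if $z<0$).
\end{itemize}

\emph{Step 3: the extreme values.} At $z=\pm2c$ we have $|\psi(z)|\le c+o(1)$, so (ii) holds. At $z=2c$, (\ref{EQ:sat})
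gives $\sup\psi=y_++o(\epsilon)$. At $z=-2c$ it gives $u_1=-Q^{-1}(1+o(\epsilon))$. At this point Lemma \ref{LEM:link}
applies to all links $i\ge2$, so $\log(u/u_1)=u/2+o(\sigma)$. Hence
\[
\frac1u=\frac1{u_1}-\frac12+o(1)=-\Big(Q+\frac12\Big)(1+o(\epsilon)),
\]
and $\inf\psi=y_-+o(\epsilon)$.

Since $y_\pm=c_\pm+O(\epsilon)$, there is a constant $C_1$ such that (i) fails outside the interval
$\mathcal I=[c_--C_1\epsilon,\,c_++C_1\epsilon]$. By (ii) and monotonicity, $\psi$ is within $O(\epsilon^3)$ of the
corresponding extreme value everywhere outside $\mathcal I$. For $0<z\le2c$, we have $\psi(z)\le z+O(\epsilon)$ by
(\ref{EQ:ends}), and $\psi(z)\le c_++O(\epsilon)$. By (i) and (ii), one of these is an equality up to $O(\epsilon)$. The
same argument applies to negative $z$. Hence $\psi=h+O(\epsilon)$ everywhere.

\emph{Step 4: the risk.} Let $\tilde\psi=(1+a_1)\psi+a_0$. Its extreme values are $c_\pm+o(\epsilon)$, so
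$(\osc\tilde\psi-\osc h)^2=o(\epsilon^2)$. By Step 3 and the central limit theorem,
\[
T(\tilde\psi)=O(\epsilon^3)+O(\epsilon^2)\Pr\big(Z\in\mathcal I\setminus[c_-,c_+]\big)=o(\epsilon^2).
\]
The difference $\tilde\psi-h$ is $O(\epsilon)$ everywhere and $o(\epsilon)$ outside $\mathcal I$. By (\ref{EQ:inside}), it
equals $a_0+a_1z-\chi(z)+o(\epsilon)$ on compact subsets of $(-c,c)$. So $E(\tilde\psi-h)^2$ equals (\ref{EQ:LS}) up to
$o(\epsilon^2)$. Therefore
\[
\cE(\tilde\psi)\le(1+o(1))J_0^2\{\kappa_1\delta^2+\kappa_2(1-\alpha)^2/\nu\},
\]
and Lemma \ref{LEM:excess} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:main}]
Proposition \ref{PROP:upper} gives the asymptotic upper bound for finite $k$. For $k=\infty$, apply it with
$\lceil\nu\rceil$ tests. For the asymptotic lower bound, apply Proposition \ref{PROP:lower} to kernels whose risk is within
$\nu^{-2}$ of $R_{k,\nu}$.

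Suppose the left inequality in (\ref{EQ:uniform}) failed for every $C$ and $\nu_0$. Then there would be a sequence with
$\nu\to\infty$, $d\in\cH_k$ and $R_\nu(d)-R_\nu^*=o((9/16)^k+1/\nu)$. This contradicts Proposition \ref{PROP:lower}. The
right inequality follows from the asymptotic formula when $k$ exceeds some $k_0$. For $k\le k_0$ it follows from
$R_{k,\nu}\le R_{1,\nu}$ and Theorem \ref{THM:GSD}.
\end{proof}

\subsection{Two Tests without Adjointness}

Huber's loss is well known to be the infimal convolution of a quadratic and an absolute value. We adapt this idea by
placing a link of small weight and large $|\beta_i|$ at each end of the DPD.

\begin{proof}[Proof of Theorem \ref{THM:nonadjoint}]
Write $K_0=e_{\beta_0+1/2}$ and $U_0=e_{\beta_0-1/2}$, and note that $K_0(t(z))=\sigma z$. Put $P=1/(\sigma c_+)$ and
$Q=-1/U_0(t(c_-))$; both are positive. Consider the chain with links
\[
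(w,\,Q/w),\qquad(1-2w,\,\beta_0),\qquad(w,\,-P/w).
\]
It has the required form, with $\tau=1-w$ and $\tau'=w/(1-w)$. We fix $t$ and let $w\to0$.

Let $t>0$. Lemma \ref{LEM:chain} gives
\[
u_2=\frac{K_0(t_2)}{1-2w}=\frac{1-e^{-(P/w+1/2)t_3}}{P+w/2},\qquad
u_2\le K(t)\le\min\Big\{e^{t_3}u_2,\ \frac1{P-w/2}\Big\},
\]
and $0\le t_1\le wK(t)\to0$. Pass to a subsequence on which $t_3$ converges. If its limit is zero, then
$K(t)\to K_0(t)\le1/P$. If its limit is positive, then $K(t)\to1/P<K_0(t)$. Thus $K(t)\to\min\{K_0(t),\sigma c_+\}$.

Let $t<0$. Now
\[
u_1=\frac{U_0(t_2)}{1-2w}=-\frac{1-e^{(Q/w+1/2)t_1}}{Q+w/2}.
\]
So $t_2>t(c_-)$ and $K(t)\ge u_2>\sigma c_-/(1-2w)$. Also $|t_3|\le w|u_2|\to0$, and hence $K(t)-K_0(t_2)\to0$. Along a
subsequence on which $t_1\to0$, we have $t_2\to t\geq t(c_-)$. Along one on which $t_1$ has a negative limit, we have
$t_2\to t(c_-)>t$. Thus $K(t)\to\max\{K_0(t),\sigma c_-\}$.

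We have shown that $\psi\to h$ pointwise and that $c_--o(1)\le\psi\le c_++o(1)$ uniformly. The convergence at an empty
cell follows by monotonicity. Therefore $\osc\psi\to\osc h$, and dominated convergence gives $R_\nu(d)\to R_\nu^*$.
\end{proof}

\section{Concluding Remarks}\label{SEC:conclusion}

For the risk studied here and large expected counts, the question of \cite{GB2018} has a quantitative answer. The step
from the SD to the GSD takes the risk from infinity to within a factor $16/15+o(1)$ of the minimax value. Further adjoint
tests reduce the excess geometrically, with asymptotic ratio $9/16$, until it reaches $\kappa_2(1-\alpha)^2/\nu$. The
reason for this barrier is visible in the proof. Nearly symmetric clipping requires a test of weight close to $1/2$, and
such a test leaves the score with the curvature of the $S$-Hellinger distance. Tests that pair non-adjoint divergences
avoid it.

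These conclusions concern a balanced table, with the number of cells tending to infinity before $\nu$ does, and with tuning
parameters allowed to depend on $\nu$ and $r$. We have not treated unequal expected counts or continuous models. Nor have
we found the exact limit of $R_{k,\nu}$ for a fixed small $k$, and we do not claim that the constant $16/15$ is sharp.

\end{document}
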